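\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{proposition}{Proposition}

\newcommand{\Oh}{\mathcal{O}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bfA}{\mathbf{A}}
\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfc}{\mathbf{c}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\gain}{\mathsf{gain}}
\newcommand{\sig}{\mathsf{sig}}
\newcommand{\shift}{\mathsf{shift}}
\newcommand{\CapC}{\textsc{Capacitated Clustering}}
\newcommand{\CatC}{\textsc{Categorical Clustering}}

\title{Categorical Clustering with Size Constraints:\\ An Exponential Base Independent of the Alphabet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
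\maketitle

\begin{abstract}
The \CapC{} problem asks whether $n$ vectors from $\Sigma^m$ can be split into $k$ clusters, each of size between $p$ and $q$, so that the total Hamming distance from the vectors to their medians is at most $B$. Fomin, Golovach and Purohit [WADS 2021] solved it in $2^{\Oh(B\log B)}|\Sigma|^B\cdot(mn)^{\Oh(1)}$ time and asked for a better dependence on $B$.

We give a randomized algorithm with running time
\[
2.619^B\cdot 2^{\Oh(\sqrt{B\log|\Sigma|\log n})}\cdot(mn)^{\Oh(1)},
\]
and a deterministic one with $2^{\Oh(B)}$ in place of $2.619^B$. Thus $2.62^B\cdot(mn)^{\Oh(1)}$ time suffices for every fixed alphabet, and $2.62^B\cdot n^{\Oh(\sqrt B)}m^{\Oh(1)}$ time suffices for arbitrary alphabets. The factor $|\Sigma|^B$ can be replaced by $|\Sigma|^{\varepsilon B}$ for every fixed $\varepsilon>0$. We also show that it cannot be replaced by $|\Sigma|^{o(B)}$ unless $\mathsf{FPT}=\mathsf{W}[1]$, and that the exponent $\sqrt B$ cannot be lowered to $B^{1/2-\varepsilon}$ unless \textsc{3-SAT} with $M$ clauses is solvable in $2^{M^{1-\Omega(1)}}$ time.
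\end{abstract}

\section{Introduction}\label{sec:intro}

A categorical record is a vector over a finite alphabet $\Sigma$. Two records $\bfa$ and $\bfa'$ are compared by their Hamming distance $d_H(\bfa,\bfa')$, the number of positions in which they differ. When such records are clustered, the cluster sizes often matter: a lower bound hides each record among others, and an upper bound limits the load on a cluster. Fomin, Golovach and Purohit~\cite{FGPu} studied the following problem.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\CapC\\[3pt]
\emph{Input:} An $m\times n$ matrix $\bfA=(\bfa_1,\ldots,\bfa_n)$ over $\Sigma$ and integers $k\geq1$, $B\geq0$ and $q\geq p\geq1$.\\[3pt]
\emph{Task:} Decide whether $\sum_{i=1}^k\sum_{j\in I_i}d_H(\bfc_i,\bfa_j)\leq B$ for some medians $\bfc_1,\ldots,\bfc_k\in\Sigma^m$ and some partition of $\{1,\ldots,n\}$ into clusters $I_1,\ldots,I_k$ with $p\leq|I_i|\leq q$.
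\end{minipage}}
\end{center}

The unconstrained case $p=1$, $q=n$ is called \CatC. The main theorem of~\cite{FGPu} solves \CapC{} in $2^{\Oh(B\log B)}|\Sigma|^B\cdot(mn)^{\Oh(1)}$ time. Its authors asked whether the dependence on $B$ can be improved, even for $p=q$. The base of the exponential in their bound grows with both $B$ and $|\Sigma|$. We show that it need not depend on either.

\paragraph*{Our results.}
The main result is the following theorem.

\begin{theorem}\label{thm:main}
\CapC{} can be solved in
\[
2.619^B\cdot 2^{\Oh(\sqrt{B\log|\Sigma|\log n})}\cdot(mn)^{\Oh(1)}
\]
time by a randomized algorithm that rejects every no-instance and accepts every yes-instance with probability at least $2/3$. It can be solved deterministically in $2^{\Oh(B+\sqrt{B\log|\Sigma|\log n})}\cdot(mn)^{\Oh(1)}$ time.
\end{theorem}

All hidden constants are absolute. The bound has three useful forms, and they also hold for the two balanced variants studied in~\cite{FGPu}.

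\begin{corollary}\label{cor:forms}
\CapC, \textsc{Balanced Clustering} and \textsc{Factor-Balanced Clustering} can be solved by a randomized algorithm within each of the following time bounds:
\begin{itemize}
\item[(i)] $2.62^B\cdot n^{\Oh(\log|\Sigma|)}m^{\Oh(1)}$,
\item[(ii)] $2.62^B\,|\Sigma|^{B/t}\cdot n^{\Oh(t)}m^{\Oh(1)}$ for every $t\geq1$,
\item[(iii)] $2.62^B\cdot n^{\Oh(\sqrt B)}m^{\Oh(1)}$.
\end{itemize}
The same bounds hold deterministically with $2^{\Oh(B)}$ in place of $2.62^B$.
\end{corollary}

For example, $2.62<3^{8/9}$, so (ii) with $t=9$ removes the factor $2^{\Oh(B\log B)}$ of~\cite{FGPu} altogether whenever $|\Sigma|\geq3$. Larger values of $t$ also shrink the factor $|\Sigma|^B$. The next theorem limits further improvements of (ii) and (iii), even without size constraints.

\begin{theorem}\label{thm:lower}
\leavevmode
\begin{itemize}
\item[(i)] Let $f$ and $\omega$ be computable functions, with $\omega$ positive, nondecreasing and unbounded. If \CatC{} can be solved in $f(B)|\Sigma|^{B/\omega(B)}\cdot(mn)^{\Oh(1)}$ time, then $\mathsf{FPT}=\mathsf{W}[1]$.
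\item[(ii)] If \CatC{} can be solved in $2^{B^{\Oh(1)}}\cdot(mn)^{\Oh(B^{1/2-\varepsilon})}$ time for some $0<\varepsilon\leq1/2$, then \textsc{3-SAT} with $M$ clauses can be solved in $2^{\Oh(M^{1-\delta})}$ time for some $\delta>0$.
\end{itemize}
\end{theorem}

The reductions are deterministic, so the same implications hold between randomized algorithms. We do not use the Exponential Time Hypothesis (ETH), which recent manuscripts report to be false~\cite{Claude,OpenAI}. The conclusion of (ii) would refute the much weaker assumption called Weak ETH in~\cite{SH}.

Finally, for instances with few clusters we obtain a deterministic algorithm with running time $2^{\Oh(\sqrt{kB\log|\Sigma|\log(k+B)})}\cdot(mn)^{\Oh(1)}$ (Corollary~\ref{cor:few}).

\paragraph*{High-level overview of the proof of Theorem~\ref{thm:main}.}
As in~\cite{FGPu}, we first list potential medians and then assemble a solution from them. We replace both steps.

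Our list has only $2^{\Oh(\sqrt{B\log|\Sigma|\log n})}n^{\Oh(1)}$ entries. A cluster with at most $t$ columns can be guessed outright. In a larger cluster, the average distance to the median is at most $r=B/t$. We prove that only $n^{\Oh(1)}|\Sigma|^{\Oh(r)}$ medians arise in this case, however large $m$ is. Balancing the two cases gives the bound.

For the second step, we view a solution as a flow that carries columns to their medians. Its support may be taken to be a forest with at most $B$ edges, and the size constraints become a condition on three additive counters. It remains to pack disjoint trees with at most $2B$ nodes in total. Detecting multilinear monomials would do this with a factor $4^B$. To do better, we mark some vectors at random. If no tree contains more than two marked vectors, then their disjointness is a matching condition. A determinant enforces this condition, so only the unmarked vectors have to be sieved.

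\paragraph*{Related work.}
\CatC{} is $\mathsf{NP}$-hard already for binary matrices and $k=2$~\cite{Feige}. For binary matrices without size constraints, Fomin, Golovach and Panolan~\cite{FGPa} gave algorithms with running times $2^{\Oh(B\log B)}\cdot(mn)^{\Oh(1)}$ and $2^{\Oh(\sqrt{kB\log(k+B)\log k})}\cdot(mn)^{\Oh(1)}$. Theorem~\ref{thm:main} and Corollary~\ref{cor:few} improve both. Fomin, Golovach and Simonov~\cite{FGS} proved $\mathsf{W}[1]$-hardness for the parameter $m+B$ over unbounded alphabets, and our reduction extends theirs. Ganian, Hoang and Wietheger~\cite{GHW} showed that fairness constraints make even the binary problem $\mathsf{W}[1]$-hard for the parameter $B$. We know of no published improvement of the bound of~\cite{FGPu}.

Several ideas are borrowed. Trading the size of a cluster against the distance to its median underlies the second algorithm of~\cite{FGPa}. The observation that the positions where a median differs from a column of its cluster have a small fractional cover is due to Marx~\cite{Marx08} and is used in~\cite{FGPa,FGPu,FGS}. Our Lemma~\ref{lem:count} replaces Marx's enumeration and is a relative of the entropy bound of Friedgut and Kahn~\cite{FK}. The acyclicity argument follows~\cite[Lemma~3]{FGPu}, and our flows resemble the edit graphs of~\cite{GHW}. Multilinear detection is due to Koutis~\cite{Koutis} and Williams~\cite{Williams}. Narrowing the sieve by a random subset and a determinant is the method of Bj\"orklund~\cite{Bj} and of Bj\"orklund, Husfeldt, Kaski and Koivisto~\cite{BHKK} for packing sets of a fixed size. Here it is applied to implicitly given trees of arbitrary sizes, and the running time is charged to their edges.

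\paragraph*{Organization of the paper.}
Section~\ref{sec:prelim} fixes notation and proves Theorem~\ref{thm:lower}. Section~\ref{sec:alg}, which does not depend on that proof, establishes Theorem~\ref{thm:main}. The corollaries are derived in Section~\ref{sec:variants}, and Section~\ref{sec:concl} lists open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic notation}

We write $[n]=\{1,\ldots,n\}$ and $\sigma=|\Sigma|$. Logarithms are binary. Let $V$ be the set of distinct columns of $\bfA$, and let $N=|V|\leq n$. For $\bfc\in\Sigma^m$, let $\nu(\bfc)$ be the number of columns equal to $\bfc$. Thus $\nu(\bfc)=0$ for $\bfc\notin V$.

The \emph{cost} of a cluster $I$ is $\cost(I)=\min_{\bfc}\sum_{j\in I}d_H(\bfc,\bfa_j)$, and a minimizer is an \emph{optimal median}. A vector is an optimal median exactly when, in every row, it has a symbol that is most frequent among the columns of $I$. Renaming the symbols within a row preserves all costs, so an algorithm may assume that $\sigma\leq N$. It may also assume that $B\leq mn$ and $k,p,q\leq n$.

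\subsection{Cluster sizes and medians}

The \emph{signature} of an integer $x\geq0$ is the triple
\[
\sig(x)=\big(\lceil x/q\rceil,\ \lfloor x/p\rfloor,\ \beta(x)\big),
\]
where $\beta(x)=1$ if $\lceil x/q\rceil>\lfloor x/p\rfloor$ and $\beta(x)=0$ otherwise. Note that $\sig(0)=(0,0,0)$. A triple is \emph{good} if it has the form $(k_1,k_2,0)$ with $k_1\leq k\leq k_2$. The following restates~\cite[Observation~4]{FGPu}.

\begin{observation}\label{obs:sig}
Disjoint sets of sizes $x_1,\ldots,x_r$ can be cut into a total of exactly $k$ blocks, each of size between $p$ and $q$, if and only if $\sum_i\sig(x_i)$ is good.
\end{observation}

\begin{proof}
A set of size $x$ can be cut into $h$ such blocks exactly when $hp\leq x\leq hq$, that is, when $\lceil x/q\rceil\leq h\leq\lfloor x/p\rfloor$. The third coordinate of the sum is zero exactly when all these intervals are nonempty. In that case the attainable totals are the integers between the first two coordinates.
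\end{proof}

Put $s_0=\sum_{\bfv\in V}\sig(\nu(\bfv))$. If $B=0$ or $N=1$, then every cluster of a solution consists of equal columns, and the answer is yes exactly when $s_0$ is good. Our algorithms therefore assume that $B\geq1$ and $N\geq\sigma\geq2$.

\begin{proposition}[{\cite[Lemma~1]{FGPu}}]\label{prop:assign}
Given an instance of \CapC{} and vectors $\bfc_1,\ldots,\bfc_k$, not necessarily distinct, one can decide in polynomial time whether there is a solution with these medians.
\end{proposition}

\subsection{Hardness for large alphabets}

An instance of \textsc{Binary CSP} consists of a graph $G$, a domain of $D$ values, and a set $R_e$ of allowed pairs of values for every edge $e=uv$. The task is to assign values to the vertices so that every edge receives an allowed pair. We assume that all $R_e$ are nonempty, since otherwise the answer is no.

Call a graph on $d$ vertices \emph{robust} if it is $\Delta$-regular for some $\Delta\geq4$ and at least $2\Delta-2$ edges leave every vertex set $U$ with $2\leq|U|\leq d-2$.

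\begin{lemma}\label{lem:reduction}
Consider an instance of \textsc{Binary CSP} on a robust graph with $d$ vertices and $h$ edges. Let $w\geq1$ be an integer and put $\ell=3h(w-1)+1$. In $(Ddw)^{\Oh(1)}$ time one can construct an equivalent instance of \CatC{} with
\[
m=d\ell,\qquad n\leq hD^2,\qquad B=\ell h(d-2),\qquad|\Sigma|\leq2(h+1)d\ell D^{2/w}.
\]
\end{lemma}

\begin{proof}
Take a field $\mathbb K$ whose order is a power of two between $d\ell D^{2/w}$ and $2d\ell D^{2/w}$. Index the rows by distinct elements of $\mathbb K$, and group them into $d$ blocks of $\ell$ rows, one block per vertex. Since $|\mathbb K|^w\geq D^2$, we can choose distinct polynomials $P_a$ for the values and distinct polynomials $P_{ab}$ for the pairs of values, all over $\mathbb K$ and of degree less than $w$.

For every edge $e=uv$ and every $(a,b)\in R_e$, create a column. Its entry in row $\xi$ is
\begin{itemize}
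\item $P_a(\xi)$ if $\xi$ is in the block of $u$,
\item $P_b(\xi)$ if $\xi$ is in the block of $v$,
\item the pair $(e,P_{ab}(\xi))$ otherwise.
\end{itemize}
There are at most $(h+1)|\mathbb K|$ symbols. Set $k=n-h+1$.

For a cluster $I$, let $\rho_\xi(I)$ be the largest frequency of a symbol in row $\xi$, and let $\gain(I)=\sum_\xi(\rho_\xi(I)-1)$. Then $\cost(I)=m(|I|-1)-\gain(I)$. In a partition into $k$ clusters, the numbers $|I|-1$ sum to $h-1$. Put $\theta=(2h-d)/(h-1)$. The partition has cost at most $B$ if and only if its total gain is at least
\[
m(h-1)-B=\ell(2h-d)=\theta\ell(h-1).
\]
Since $\theta=2-(d-2)/(h-1)$, $h=\Delta d/2$ and $d\geq5$, we have
\begin{equation}\label{eq:theta}
3/2\leq2-2/\Delta<\theta<2-1/\Delta.
\end{equation}

Given a satisfying assignment, put its $h$ columns in one cluster and leave the others as singletons. Every row contributes $\Delta-1$ to the gain, and $m(\Delta-1)=\ell(2h-d)$. So we have a solution.

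For the converse, consider a cluster $I$ of a solution. We have $|I|\leq h$. Let $I_e$ consist of the columns of $I$ created for $e$. Let $S$ be the set of edges with $I_e\neq\emptyset$, and let $U$ be the set of their endpoints. We prove three inequalities.

First, take a row $\xi$ in the block of a vertex $v$. Columns created for different edges can agree in $\xi$ only if both edges contain $v$. Hence
$\rho_\xi(I)-1\leq\sum_{e\in S}(\rho_\xi(I_e)-1)+\max\{0,\deg_S(v)-1\}$.
Summing over the rows gives
\begin{equation}\label{eq:split}
\gain(I)\leq\sum_{e\in S}\gain(I_e)+\ell(2|S|-|U|).
\end{equation}

Second, fix $e=uv\in S$ and let $s=|I_e|$. Say that two columns of $I_e$ \emph{collide} in a row if their entries there are equal but come from different polynomials. A pair collides at most $w-1$ times in each of the blocks of $u$ and $v$, and at most $w-1$ times in all other rows together. Moreover, $\rho_\xi(I_e)$ is at most the largest number of columns using one polynomial in row $\xi$, plus the number of collisions in that row. Denote this largest number by $s_u$ in the block of $u$ and by $s_v$ in the block of $v$; elsewhere it is $1$. The columns represent distinct pairs, so $s_u+s_v\leq s+1$. Therefore
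\begin{equation}\label{eq:inside}
\gain(I_e)\leq\ell(s-1)+3(w-1)\binom s2\leq\frac32\,\ell\,(|I_e|-1).
\end{equation}

Third, we claim that
\begin{equation}\label{eq:between}
2|S|-|U|\leq\theta(|S|-1),\quad\text{with equality only if }|S|\in\{1,h\}.
\end{equation}
Equality is clear for $|S|\in\{1,h\}$, so let $1<|S|<h$. If $|U|\leq d-2$, then robustness gives $\Delta|U|\geq2|S|+2\Delta-2$. Hence $2|S|-|U|\leq(2-2/\Delta)(|S|-1)$, and \eqref{eq:theta} applies. If $|U|\geq d-1$, put $j=h-|S|\geq1$. Then $d-|U|\leq j/\Delta$, and by \eqref{eq:theta},
\[
2|S|-|U|\leq\theta(h-1)-(2-1/\Delta)j<\theta(|S|-1).
\]

By \eqref{eq:theta}--\eqref{eq:between}, $\gain(I)\leq\theta\ell(|I|-1)$, and equality requires that $I$ is a singleton or has exactly one column for every edge. In a solution, equality must hold for all clusters. So some cluster has one column for every edge and has gain $m(\Delta-1)$. For every vertex $v$, the $\Delta$ columns of the edges at $v$ must then agree on the whole block of $v$. Since $\ell\geq w$, they give the same value to $v$. These values form a satisfying assignment.
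\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) Finding a clique of size $d\geq5$ in a graph with $D$ vertices is \textsc{Binary CSP} on $K_d$. This graph is robust, since $|U|(d-|U|)\geq2(d-2)$ for $2\leq|U|\leq d-2$. Apply Lemma~\ref{lem:reduction} with the least $w$ for which $\omega(B)\geq dh^2$. This $w$ exists and is computable from $d$. As $B\leq3wdh^2$, we have $B/\omega(B)\leq3w$. Hence $|\Sigma|^{B/\omega(B)}\leq g(d)D^6$ for a computable function $g$. The assumed algorithm thus puts \textsc{Clique} in $\mathsf{FPT}$.

(ii) We embed the formula in a sparse graph, following the approach of Marx~\cite{Marx10}; see also~\cite{CDNW} for the use of Bene\v s networks for this purpose. Let $G$ be the $\kappa$-dimensional cube, where $\kappa\geq4$ and $d=2^\kappa\leq M$. By the edge-isoperimetric inequality, at least $|U|(\kappa-\log|U|)$ edges leave a set $U$. This expression is concave in $|U|$ and is at least $2\kappa-2$ for $|U|=2$ and for $|U|=d/2$. Hence $G$ is robust. By the theorem of Bene\v s~\cite{Benes}, for every permutation $\pi$ of the vertices there are walks from each $v$ to $\pi(v)$ such that every vertex lies on at most $2\kappa$ of them.

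Distribute the clauses evenly among the vertices, so that each vertex holds at most $L=3\lceil M/d\rceil$ occurrences of variables. Order the occurrences of each variable, and request a walk from each occurrence to the next. Every vertex is the start of at most $L$ requests and the end of at most $L$ requests. By K\H onig's edge-coloring theorem, the requests split into $L$ partial permutations. Route each of them as above.

The \emph{bag} of a vertex consists of the variables that occur in its clauses or whose walks visit it. A bag has at most $(2\kappa+1)L$ variables, and the bags containing a given variable induce a connected subgraph. Let the value of a vertex encode a truth assignment to its bag. An edge allows two assignments if they agree on common variables and each satisfies the clauses of its vertex. This instance is equivalent to the formula, and $\log D=\Oh(\kappa M/d)$.

Lemma~\ref{lem:reduction} with $w=1$ gives $B\leq\kappa d^2$. Suppose that the first factor of the assumed running time is $2^{\Oh(B^c)}$ with $c\geq1$, and choose $d=\Theta(M^{1/(5c)})$. Then $\log(mn)=\Oh(\kappa M/d)$, and the logarithm of the total running time is
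\[
\Oh\big(\kappa^cM^{2/5}+\kappa^{3/2}Md^{-2\varepsilon}\big).
\]
This is $\Oh(M^{1-\delta})$ for some $\delta>0$.
\end{proof}

\section{Faster algorithm for parameterization by $B$}\label{sec:alg}

We prove Theorem~\ref{thm:main} in a slightly stronger form, with $N$ in place of $n$ under the square root. Subsection~\ref{sub:tech} constructs the list of medians and reduces the problem to packing trees. Subsection~\ref{sub:alg} solves the packing problem.

\subsection{Technical lemmata}\label{sub:tech}

Fix sets $E_1,\ldots,E_N\subseteq[m]$ and a rational number $r>0$. Call a set $D\subseteq[m]$ \emph{covered} if $|D|\leq r$ and there are weights $\lambda_1,\ldots,\lambda_N\geq0$ with
\begin{equation}\label{eq:lp}
\sum_i\lambda_i=1,\qquad\sum_i\lambda_i|E_i|\leq2r,\qquad\sum_{i:\,j\in E_i}\lambda_i\geq\frac12\quad\text{for all }j\in D.
\end{equation}
The weights may depend on $D$.

\begin{lemma}\label{lem:count}
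There are at most $(r+1)64^rN^2$ covered sets, and they can be listed in polynomial time per set.
\end{lemma}

\begin{proof}
Fix an integer $0\leq d\leq r$, and suppose that the family $\mathcal D$ of covered sets of size $d$ is nonempty. View its members as increasing sequences. For $D=(j_1,\ldots,j_d)\in\mathcal D$, consider the members of $\mathcal D$ that start with $j_1,\ldots,j_{h-1}$, and let $\pi_h(D)$ be the fraction of them that continue with $j_h$. Then $0<\pi_h(D)\leq1$ and $\prod_h\pi_h(D)=1/|\mathcal D|$.

Consider the following experiment. Choose $i\in[N]$, and then $Z\subseteq E_i$ and $S\subseteq[d]$, uniformly at random. Build a sequence in steps $h=1,\ldots,d$.
\begin{itemize}
\item If $h\in S$, remove the smallest element of $Z$ and append it.
\item If $h\notin S$, choose a uniformly random member of $\mathcal D$ that starts with the current sequence, and append its $h$-th element.
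\end{itemize}
Abort if a step is impossible.

Fix $D\in\mathcal D$ and weights satisfying \eqref{eq:lp}. By considering only the choices $Z=D\cap E_i$ and $S=\{h\mid j_h\in E_i\}$, we see that, given $i$, the experiment produces $D$ with probability at least
\[
\gamma_i=2^{-|E_i|-d}\prod_{h:\,j_h\notin E_i}\pi_h(D).
\]
In the product $\prod_i\gamma_i^{\lambda_i}$, each $\pi_h(D)$ has exponent at most $1/2$. Therefore
\[
\Pr[\text{the outcome is }D]\geq\frac1N\max_i\gamma_i\geq\frac1N\prod_i\gamma_i^{\lambda_i}\geq\frac{2^{-3r}}{N\sqrt{|\mathcal D|}}.
\]
Summing over $D\in\mathcal D$ gives $\sqrt{|\mathcal D|}\leq8^rN$. Summing the resulting bound on $|\mathcal D|$ over $d$ proves the first claim.

Whether a set is covered can be tested by linear programming, and every subset of a covered set is covered. So we can list the covered sets by starting from the empty set and trying to add one larger element at a time.
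\end{proof}

\begin{lemma}\label{lem:medians}
Let $0\leq b\leq B$ be an integer and let $\Lambda=\sqrt{b\log\sigma\log N}$. In $2^{\Oh(\Lambda)}(mn)^{\Oh(1)}$ time one can compute a set $\M(b)\supseteq V$ of $\Oh(N^32^{9\Lambda})$ vectors that contains an optimal median of every cluster of cost at most $b$.
\end{lemma}

\begin{proof}
For $b=0$, take $V$. Otherwise put $t=\lceil\Lambda/\log N\rceil$ and $r=b/t$, so that $r\log\sigma\leq\Lambda$. We list vectors of two kinds.

First, for every nonempty multiset of at most $t$ vectors from $V$, list one optimal median. This includes $V$ and handles all clusters of size at most $t$. The number of these vectors is at most $(N+1)^t\leq N^{2t}\leq N^22^{2\Lambda}$.

Second, for every $\bfa\in V$, apply Lemma~\ref{lem:count} to the sets
\[
E_\bfv=\{j\in[m]\mid\bfv[j]\neq\bfa[j]\},\qquad\bfv\in V.
\]
For every covered set $D$, list all vectors that agree with $\bfa$ outside $D$. Since $r+1\leq4^r$ and $\sigma\geq2$, the number of these vectors is at most
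\[
N^3(r+1)(64\sigma)^r\leq N^3\sigma^{9r}\leq N^32^{9\Lambda}.
\]

Now let $I$ be a cluster with $|I|>t$ and $\cost(I)\leq b$, and let $\bfc$ be an optimal median of $I$. The average distance from a column of $I$ to $\bfc$ is at most $r$. Choose a column $\bfa$ of $I$ with $d_H(\bfa,\bfc)\leq r$, and let $D$ be the set of rows where $\bfa$ and $\bfc$ differ. Let $\lambda_\bfv$ be the fraction of the columns of $I$ that equal $\bfv$. By the triangle inequality,
\[
\sum_\bfv\lambda_\bfv|E_\bfv|\leq d_H(\bfa,\bfc)+\sum_\bfv\lambda_\bfv d_H(\bfv,\bfc)\leq2r.
\]
In a row $j\in D$, the symbol $\bfc[j]$ is at least as frequent in $I$ as the different symbol $\bfa[j]$. So at least half of the columns of $I$ differ from $\bfa$ in row $j$. Thus $D$ is covered, and $\bfc$ is listed.
\end{proof}

From now on, $\M=\M(B)$. We describe a solution by the way it moves columns between the vectors of $\M$.

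A \emph{flow tree} is a rooted tree, possibly a single node, with the following data.
\begin{itemize}
\item Every node has a \emph{label} from $\M$. The labels of the children of a node differ from one another and from the label of that node.
\item Every edge has a nonzero integer \emph{flow} $f$. It stands for $f$ columns sent from the parent to the child, or $|f|$ columns sent the other way if $f<0$.
\item The \emph{load} of a node with label $\bfc$ is $\nu(\bfc)$, plus the flow from its parent (zero for the root), minus the sum of the flows to its children. All loads must be nonnegative.
\end{itemize}
We identify isomorphic flow trees. An edge with flow $f$ between labels $\bfc$ and $\bfc'$ costs $|f|\,d_H(\bfc,\bfc')\geq1$, and $\cost(T)$ is the sum of the edge costs of $T$. The \emph{shift} of a node with label $\bfc$ and load $x$ is $\sig(x)-\sig(\nu(\bfc))$, and $\shift(T)\in\mathbb Z^3$ is the sum of the shifts of the nodes.

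A set $\T$ of flow trees, possibly empty, is a \emph{plan} if
\begin{itemize}
\item[(P1)] every vector of $V$ labels at most one node of $\T$,
\item[(P2)] $\sum_{T\in\T}\cost(T)\leq B$, and
\item[(P3)] $s_0+\sum_{T\in\T}\shift(T)$ is good.
\end{itemize}
Labels outside $V$ may repeat. A plan is \emph{proper} if all its labels are distinct and each of its trees has an edge. A proper plan has at most $B$ edges and at most $2B$ nodes.

\begin{lemma}\label{lem:plan}
If there is a plan, then the instance is a yes-instance. Every yes-instance has a proper plan.
\end{lemma}

\begin{proof}
Let $\T$ be a plan. At every node with a label $\bfv\in V$, place the $\nu(\bfv)$ columns equal to $\bfv$. This is possible by (P1). Direct every edge the way its columns are sent, and process the nodes in a topological order. Each node first receives its incoming columns and then sends out the prescribed numbers of columns. It has enough, because its load is nonnegative.

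In the end, every node holds a pile whose size is its load. By the triangle inequality and (P2), the total distance from the columns to the labels of their piles is at most $B$. For each $\bfv\in V$ that labels no node, the columns equal to $\bfv$ form one more pile, with label $\bfv$. The signatures of the pile sizes sum to the triple in (P3). By Observation~\ref{obs:sig}, the piles can be cut into $k$ clusters of admissible sizes. With the labels as medians, this is a solution.

Conversely, take a solution. By Lemma~\ref{lem:medians}, we may assume that its medians lie in $\M$. Let $\mu(\bfc)$ be the total size of the clusters with median $\bfc$. By Observation~\ref{obs:sig}, the triple $\sum_{\bfc\in\M}\sig(\mu(\bfc))$ is good. Sending every column to its median, and cancelling opposite flows, gives an integer flow on the complete graph on $\M$. It has cost at most $B$ and net inflow $\mu(\bfc)-\nu(\bfc)$ at every $\bfc$. Among all integer flows with these two properties, take one with the fewest edges in its support.

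Suppose that the support contains a cycle. Pushing flow around it preserves the net inflows, and the cost changes linearly until some edge reaches zero. Choose a direction in which the cost does not increase. All edge lengths are positive, so the absolute flow on some edge decreases in this direction. Pushing until the first edge reaches zero gives an integer flow with smaller support, a contradiction.

Hence the support is a forest. Root each component that has an edge at an arbitrary node. The node $\bfc$ has load $\mu(\bfc)\geq0$, and $\mu(\bfc)=\nu(\bfc)$ outside these components. So they form a proper plan.
\end{proof}

\subsection{Algorithm}\label{sub:alg}

We encode flow trees by monomials in the following variables.
\begin{itemize}
\item The variables $u$ and $z_1,z_2,z_3$ record cost and shift. For $s\in\mathbb Z^3$, we write $z^s=z_1^{s[1]}z_2^{s[2]}z_3^{s[3]}$. Polynomials may have negative exponents of the $z_i$.
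\item The variables $x_\bfv$ for $\bfv\in V$ record labels. We set $x_\bfc=1$ for $\bfc\in\M\setminus V$.
\item The variables $y_\bfc$ and $y_{\bfc,\bfc',f}$ record the structure. The \emph{$y$-variable} of a root with label $\bfc$ is $y_\bfc$. That of any other node is $y_{\bfc,\bfc',f}$, where $\bfc'$ is its label, $\bfc$ is the label of its parent, and $f$ is the flow from its parent.
\end{itemize}
The \emph{monomial} of a flow tree $T$ is $u^{\cost(T)}z^{\shift(T)}$ times the product, over all nodes, of the $y$-variable of the node and the $x$-variable of its label. Let $G_\bfc$ be the sum of the monomials of all flow trees with root label $\bfc$ and cost at most $B$.

\begin{lemma}\label{lem:eval}
Suppose that the $x$- and $y$-variables are given values in a commutative semiring $R$. Then all $G_\bfc$ can be computed, as polynomials in $u,z_1,z_2,z_3$, with $(|\M|B)^{\Oh(1)}$ operations in $R$ and $(|\M|mn)^{\Oh(1)}$ additional time.
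\end{lemma}

\begin{proof}
For $|f|\leq B$, define $F^h_{\bfc,f}$ in the same way as $G_\bfc$, with three changes. The trees have at most $h$ levels, the factor $y_\bfc$ of the root is omitted, and the load of the root is computed as if it received flow $f$ from a parent. Then $F^0_{\bfc,f}=0$. Discarding all terms of degree greater than $B$ in $u$, we have
\[
F^{h+1}_{\bfc,f}=x_\bfc\sum_{g\leq\nu(\bfc)+f}z^{\sig(\nu(\bfc)+f-g)-\sig(\nu(\bfc))}\,[\zeta^g]\,C^h_\bfc,
\]
where $[\zeta^g]$ extracts a coefficient of an auxiliary variable $\zeta$, and
\[
C^h_\bfc=\prod_{\bfc'\in\M\setminus\{\bfc\}}\Big(1+\sum_{0<|f'|\leq B}\zeta^{f'}u^{|f'|d_H(\bfc,\bfc')}\,y_{\bfc,\bfc',f'}\,F^h_{\bfc',f'}\Big).
\]
Indeed, for each label $\bfc'$ the product chooses either no child, or one child together with its flow and its subtree. The exponent $g$, which may be negative, is the total flow to the children. So the root has load $\nu(\bfc)+f-g$, and each tree is generated exactly once.

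A tree of cost at most $B$ has at most $B+1$ nodes, so $G_\bfc=y_\bfc F^{B+1}_{\bfc,0}$. In every retained term, the absolute flows sum to at most $B$. Each coordinate of $\sig(x)$ changes by at most one when $x$ does. Hence all exponents are $\Oh(B)$ in absolute value, and every intermediate polynomial has $B^{\Oh(1)}$ coefficients.
\end{proof}

Conditions (P2) and (P3) can now be read from the exponents. It remains to enforce (P1). Let $K\subseteq V$ be a set of \emph{marked} vectors. We say that a proper plan is \emph{$(K,d)$-narrow} if each of its trees has at most two labels from $K$, and the plan has exactly $d$ labels from $V\setminus K$.

\begin{lemma}\label{lem:sieve}
Given $K\subseteq V$ and $0\leq d\leq2B$, there is a randomized test with running time $2^d(|\M|mn)^{\Oh(1)}$ that rejects if there is no plan, and accepts with probability at least $1/2$ if there is a $(K,d)$-narrow plan.
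\end{lemma}

\begin{proof}
We work over the smallest field $\mathbb F$ of characteristic two with at least $6B+4|\M|$ elements.

\emph{The polynomial.} View $G_\bfc$ as a polynomial in the marked variables $x_\bfv$, $\bfv\in K$. For $Y\subseteq K$ with $|Y|\leq2$, let $G^Y_\bfc$ be the coefficient of $\prod_{\bfv\in Y}x_\bfv$, and put $G^Y=\sum_{\bfc\in\M}G^Y_\bfc$. Define
\[
\Phi=\sum_{\mathcal Y}\ \prod_{Y\in\mathcal Y}G^Y\prod_{\bfv\in K\setminus\bigcup\mathcal Y}\big(1+G^{\{\bfv\}}\big),
\qquad
P=\Phi\cdot\prod_{\bfc\in\M}\big(1+G^\emptyset_\bfc\big),
\]
where $\mathcal Y$ ranges over all families of disjoint two-element subsets of $K$.

Expanding $P$ gives exactly one term for every set $\T$ of flow trees, each of cost at most $B$, with the following properties: no marked vector labels two nodes, each tree has at most two marked labels, and the trees without marked labels have distinct root labels. The term is the product of the monomials of the trees, with the marked $x$-variables deleted.

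Keep only the terms that satisfy (P2) and (P3) and have total degree $d$ in the remaining $x$-variables. Then set $u=z_1=z_2=z_3=1$, and call the result $P_d$.

If $P_d$ has a monomial that is multilinear in the $x$-variables, then a set $\T$ producing it satisfies (P1), and so is a plan. Conversely, a $(K,d)$-narrow plan $\T$ contributes such a monomial, and we claim that it does not cancel. Suppose that $\T'$ has the same product of $y$-variables. Every node contributes one $y$-variable, which names its label. So $\T'$ has the same labels as $\T$, each occurring once. The variables then identify the roots, and the parent and flow of every other node. Thus $\T'=\T$, and the coefficient is $1$.

\emph{Evaluation.} Give values in $\mathbb F$ to the $y$-variables and the unmarked $x$-variables. Multiply the latter values by a new variable $\tau$, which records the degree. To compute $G^Y_\bfc$, set the marked variables outside $Y$ to zero and apply Lemma~\ref{lem:eval} over the ring
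\[
\mathbb F[\tau,\ x_\bfv:\bfv\in Y]\big/(x_\bfv^2:\bfv\in Y).
\]
The degree in $\tau$ stays $\Oh(B)$, since a retained term involves at most $B+1$ nodes.

To compute $\Phi$, form the symmetric matrix $W$ indexed by $K$, with
\[
W_{\bfv\bfv'}=G^{\{\bfv,\bfv'\}}\quad(\bfv\neq\bfv'),\qquad W_{\bfv\bfv}=\big(1+G^{\{\bfv\}}\big)^2.
\]
In $\det W$, a permutation and its inverse contribute equally, so only involutions survive. These correspond to the families $\mathcal Y$, and each contributes the square of its term in $\Phi$. Squaring is additive in characteristic two, so $\det W=\Phi^2$.

The entries of $W$ are polynomials in the five variables $\tau,u,z_1,z_2,z_3$, with exponents $\Oh(B)$ in absolute value. So $\det W$ can be computed in polynomial time, for example by the division-free algorithm of Berkowitz~\cite{Berk}. We recover $\Phi$ by halving all exponents and taking the unique square roots of the coefficients. We then compute $P$, and sum its coefficients of $\tau^du^bz^s$ over all $b\leq B$ and all $s$ for which $s_0+s$ is good. This evaluates $P_d$ in $(|\M|mn)^{\Oh(1)}$ time.

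\emph{Sieving.} Introduce variables $\xi_{\bfv,i}$ for $\bfv\in V\setminus K$ and $i\in[d]$, and let
\[
\widehat P=\sum_{Z\subseteq[d]}P_d\Big|_{x_\bfv=\sum_{i\in Z}\xi_{\bfv,i}}.
\]
Consider a product $x_{\bfv_1}\cdots x_{\bfv_d}$. For a map $g\colon[d]\to[d]$, the term $\prod_j\xi_{\bfv_j,g(j)}$ arises from $2^{d-|g([d])|}$ sets $Z$. Only bijections survive, so the product turns into $\det(\xi_{\bfv_j,i})_{j,i}$. This determinant is zero if some vector repeats. Otherwise it is nonzero, and different sets of vectors give determinants with no common monomial. Hence $\widehat P\neq0$ if and only if $P_d$ has a monomial that is multilinear in the $x$-variables.

A set $\T$ contributing to $P_d$ has at most $|\M|+|K|$ trees and at most $B$ edges. So $\widehat P$ has degree at most $d+2|\M|+B\leq|\mathbb F|/2$. The test evaluates $\widehat P$ at a uniformly random point, using $2^d$ evaluations of $P_d$, and accepts if the value is nonzero. The claim follows from the Schwartz--Zippel lemma.
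\end{proof}

Marking more vectors makes the test faster but makes narrow plans rarer. The next lemma balances the two effects for trees of all sizes at once. Put $\alpha=2.619$ and $L=(2B+1)\alpha^B$. Note that $(\alpha-1)^2>\alpha$.

\begin{lemma}\label{lem:mark}
Let $\T$ be a proper plan. Put each vector of $V$ in $K$ independently with probability $1-2/\alpha$. There is $d\in\{0,\ldots,2B\}$ such that $\T$ is $(K,d)$-narrow with probability at least $2^d/L$.
\end{lemma}

\begin{proof}
For $T\in\T$, define a random variable $X_T$. It is $0$ if $T$ has more than two marked labels. Otherwise it is $2^{-j}$, where $j$ is the number of labels of $T$ in $V\setminus K$. Suppose that $T$ has $e\geq1$ edges and $\ell\leq e+1$ labels from $V$. Then
\[
\mathbb E[X_T]=\sum_{i=0}^{\min\{2,\ell\}}\binom\ell i\Big(\frac{\alpha-2}\alpha\Big)^i\Big(\frac1\alpha\Big)^{\ell-i}
=\alpha^{-\ell}\sum_{i=0}^{\min\{2,\ell\}}\binom\ell i(\alpha-2)^i.
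\]
If $\ell\leq1$, this is at least $\alpha^{-1}\geq\alpha^{-e}$. If $\ell\geq2$, the last sum is at least
\[
1+2(\alpha-2)+(\alpha-2)^2=(\alpha-1)^2>\alpha,
\]
and so $\mathbb E[X_T]\geq\alpha^{1-\ell}\geq\alpha^{-e}$.

The trees have disjoint sets of labels, so the variables $X_T$ are independent. They have at most $B$ edges in total. Therefore
\[
\sum_{d=0}^{2B}2^{-d}\Pr[\T\text{ is $(K,d)$-narrow}]=\mathbb E\Big[\prod_{T\in\T}X_T\Big]\geq\alpha^{-B},
\]
and one of the $2B+1$ summands is at least $1/L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Compute $\M$ by Lemma~\ref{lem:medians}. We have
\[
(|\M|mn)^{\Oh(1)}=2^{\Oh(\sqrt{B\log\sigma\log N})}(mn)^{\Oh(1)}.
\]
By Lemma~\ref{lem:plan}, it suffices to distinguish instances with a proper plan from instances with no plan.

The randomized algorithm considers every $d\in\{0,\ldots,2B\}$ with $2^d\leq L$. For each of them it makes $\lceil4L/2^d\rceil$ independent trials. A trial draws $K$ as in Lemma~\ref{lem:mark} and runs the test of Lemma~\ref{lem:sieve}. The algorithm accepts if some trial accepts, so it never accepts a no-instance.

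For a yes-instance, take $d$ from Lemma~\ref{lem:mark}. It satisfies $2^d\leq L$, because a probability is at most one. Each trial for this $d$ accepts with probability at least $2^d/(2L)$. So all of them fail with probability at most $e^{-2}<1/3$. Since $2^d\lceil4L/2^d\rceil\leq5L$, the total running time is $\alpha^B(|\M|mn)^{\Oh(1)}$.

The deterministic algorithm uses color coding~\cite{AYZ}, as does~\cite{FGPu}. Let $\ell=\min\{2B,N\}$. By~\cite{NSS}, in $2^{\Oh(\ell)}N^{\Oh(1)}$ time one can list colorings $\psi\colon V\to[\ell]$ such that every set of at most $\ell$ vectors is colored injectively by one of them.

Let $R$ be the semiring of families of subsets of $[\ell]$. Its sum is union, and its product is
\[
\mathcal A\cdot\mathcal B=\{X\cup Y\mid X\in\mathcal A,\ Y\in\mathcal B,\ X\cap Y=\emptyset\}.
\]
The zero is the empty family, the unit is $\{\emptyset\}$, and an operation takes $2^{\Oh(B)}$ time. For each $\psi$, set $x_\bfv=\{\{\psi(\bfv)\}\}$ and set all $y$-variables to the unit. Use Lemma~\ref{lem:eval} to compute $\prod_{\bfc\in\M}(1+G_\bfc)$. Accept if the coefficient of $u^bz^s$ is nonempty for some $b\leq B$ and some $s$ for which $s_0+s$ is good.

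Nothing cancels in $R$. Such a coefficient is therefore nonempty exactly when there is a set of flow trees with distinct root labels, total cost $b$ and total shift $s$, in which the nodes labelled from $V$ have distinct colors. Every such set is a plan, and every proper plan is such a set for some $\psi$. The running time is $2^{\Oh(B)}(|\M|mn)^{\Oh(1)}$.
\end{proof}

\section{Balanced clustering and clustering with few clusters}\label{sec:variants}

In \textsc{Balanced Clustering}, the bounds $p$ and $q$ are replaced by the requirement that any two cluster sizes differ by at most a given integer $\delta$. In \textsc{Factor-Balanced Clustering}, their ratio must be at most a given number $\eta\geq1$.

\begin{proof}[Proof of Corollary~\ref{cor:forms}]
As observed in~\cite{FGPu}, both variants reduce to at most $n$ instances of \CapC: try every $p\in[n]$, with $q=p+\delta$ or $q=\lfloor\eta p\rfloor$, respectively.

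It remains to bound $2^{C\Lambda}$, where $C$ is a constant and $\Lambda=\sqrt{B\log\sigma\log n}$. For all $\varepsilon>0$ and $t\geq1$, the inequality $\sqrt{ab}\leq a+b$ gives
\[
C\Lambda\leq\varepsilon B+\frac{C^2}\varepsilon\log\sigma\log n
\qquad\text{and}\qquad
C\Lambda\leq\frac Bt\log\sigma+C^2t\log n.
\]
The first bound, with $\varepsilon=\log(2.62/2.619)$, proves (i). The second proves (ii). Since $\sigma\leq n$, we also have $\Lambda\leq\sqrt B\log n$, which proves (iii).
\end{proof}

When $k$ is small, the lists of Lemma~\ref{lem:medians} are short enough to guess all the medians.

\begin{corollary}\label{cor:few}
\CapC{} can be solved deterministically in
\[
2^{\Oh(\sqrt{kB\log|\Sigma|\log(k+B)})}\cdot(mn)^{\Oh(1)}
\]
time.
\end{corollary}

\begin{proof}
At most $B$ columns differ from their medians, so we may reject unless $N\leq k+B$. Put $\Gamma=\sqrt{kB\log\sigma\log(k+B)}$. If $B\leq k\log(k+B)$, then $B+\sqrt{B\log\sigma\log N}\leq2\Gamma$, and we use the deterministic algorithm of Section~\ref{sec:alg}.

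Otherwise $k\log(k+B)\leq\Gamma$. Try all tuples $(b_1,\ldots,b_k)$ of nonnegative integers with sum at most $B$ as the costs of the clusters. There are at most $(B+1)^k\leq2^\Gamma$ of them. For each tuple, try all choices $\bfc_i\in\M(b_i)$ and apply Proposition~\ref{prop:assign}. This is correct by Lemma~\ref{lem:medians}. Since $\sum_i\sqrt{b_i}\leq\sqrt{kB}$, the number of choices per tuple is at most
\[
N^{\Oh(k)}\,2^{9\sqrt{kB\log\sigma\log N}}=2^{\Oh(\Gamma)}.\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:concl}

For every fixed alphabet, \CapC{} can be solved in randomized $2.62^B\cdot(mn)^{\Oh(1)}$ time, and the alphabet affects only the degree of the polynomial. This answers the question of~\cite{FGPu} about the dependence on $B$.

Theorem~\ref{thm:lower} concerns the dependence on the alphabet only. We have no matching lower bound for the factor $2.619^B$. Subexponential algorithms for \textsc{3-SAT} have recently been transferred to \textsc{Cluster Editing}~\cite{FS}. Can binary \CapC{} likewise be solved in $2^{o(B)}\cdot(mn)^{\Oh(1)}$ time, at least when $p=q$? It would also be interesting to reach the base $2.62$ deterministically, or in polynomial space.

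\end{document}
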